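\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ord}{ord}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Flatness and Non-Flatness of Load Transportation with Quadrotor UAVs by Damped Elastic Cables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motion planning for quadrotors with a suspended load relies on differential flatness, a property believed to be lost when each cable is modeled as a spring and a damper in parallel. We show that the answer depends on whether the cables have mass. Throughout, the cables are taut, have constant positive damping, and are attached at the centers of mass of the quadrotors. With massless cables, the system is flat on an open dense set for every increasing elastic law, provided that it carries a rigid body held at three or more non-collinear points, or a point mass held by two or more cables. The flat outputs contain the pose of the load and the cable lengths, and they are regular at hovering states with splayed cables. A single quadrotor carrying a point mass on a massless cable is flat on an open dense set if and only if the spring obeys Hooke's law. Our output for that case is regular in steady turns and singular at hover. In contrast, if every cable is a chain of two or more damped segments joined by point masses, then the system is nowhere flat and nowhere linearizable by dynamic feedback. This holds for every number of quadrotors and excludes outputs of every differential order.
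\end{abstract}

\section{Introduction}

A team of quadrotors can move a heavy object by suspending it from cables, at the price of many unactuated degrees of freedom. Such a system is tractable because it is differentially flat \cite{FLMR95,FLMR99}: its motions can be written, without integration, in terms of freely chosen functions and finitely many of their derivatives. Flatness is known for a quadrotor alone \cite{MK}, for a point mass on an inelastic cable \cite{SLK}, and for a point mass or a rigid body on several inelastic cables \cite{SK}. It persists when the cables are chains of point masses joined by rigid links \cite{KWS18}. Chains joined by undamped springs are flat as well \cite{GF,GTSF}.

Real cables stretch and dissipate energy. Kotaru, Wu and Sreenath \cite{KWS17} therefore modeled the cable of a single quadrotor as a spring and a damper in parallel. Goodman and Colombo \cite{GC} extended this model to a rod, and Goodman, Cely, Beckers and Colombo \cite{GCBC} to a rigid body carried by four quadrotors. Chains of spring-damper segments appear in \cite{chain}. The accepted view is that the damper destroys flatness. In \cite{GCBC} the elastic model is stated not to be flat, and this is one reason for replacing it by its inelastic limit, which requires large stiffness and damping. Gabellieri, Teeuwen, Shen and Franchi \cite{GTSF} attribute the same conclusion for one quadrotor to \cite{KWS17}, endorse it, and use external viscous friction in place of internal damping.

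There is a natural reason for this view. The motion of the load gives the tension in a cable, and the length must then be found from the tension by solving a differential equation. However, this only shows that one choice of outputs fails. To prove non-flatness one must exclude outputs depending on arbitrarily many derivatives. The standard tool for doing so, the ruled manifold criterion of Sluis \cite{Sluis} and Rouchon \cite{Rouchon}, gives no information here, because all these models satisfy it.

\textbf{Contribution:} For taut cables with constant positive damping, attached at the centers of mass of the quadrotors, we prove the following. As usual, ``flat'' means flat on an open dense set.
(i) With massless cables, a rigid body held at three or more non-collinear points and a point mass held by two or more cables give flat systems, for all stiffness and damping (Theorem \ref{th:team}). In particular, the model of \cite{GCBC} is flat. Sixteen of its thirty configuration variables, including the pose of the load, form a flat output.
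(ii) One quadrotor carrying a point mass on a massless cable is flat if and only if the spring is Hookean (Theorems \ref{th:single} and \ref{th:hooke}). Thus the model of \cite{KWS17} is flat too, although our output is singular at hover.
(iii) If every cable has at least one interior point mass between damped segments, the system is nowhere flat and nowhere linearizable by dynamic feedback (Theorem \ref{th:heavy}). For Hookean cables and the loads in (i) and (ii), damping alone and cable mass alone therefore preserve flatness, while together they destroy it.

Several ingredients are classical. Part (i) uses internal forces, as in \cite{SK}. Part (ii) prescribes some outputs so that the remaining equations become linear, in the spirit of \cite{MR}, and then uses Silverman's canonical form \cite{Silverman}. The negative results compare highest derivatives in a hypothetical parametrization. That method goes back to Hilbert \cite{Hilbert} and underlies \cite{Sluis,Rouchon,AP}. Our obstruction lies one derivative below the one seen by the ruled manifold criterion.

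Section \ref{sec:model} gives the model and the definitions, and Section \ref{sec:red} eliminates the attitudes of the quadrotors. Section \ref{sec:flat} constructs the flat outputs. Section \ref{sec:non} proves the negative results, using two lemmas established in the Appendix. Section \ref{sec:ex} works out the example of \cite{GCBC}.

\section{Model and Control Equations}\label{sec:model}

Consider $n\ge1$ quadrotors and a load of mass $m_L$. The load is either a rigid body with positive-definite inertia $J_L$ or a point mass. Cable $j$ consists of $N\ge1$ massless segments joining the nodes
\[
x_{j,0}=x_L+R_Lr_j,\qquad x_{j,1},\ \dots,\ x_{j,N-1},\qquad x_{j,N}=x_{Q_j}.
\]
Each interior node carries a mass $m_{j,i}>0$, so $N=1$ is the case of massless cables. Table \ref{tab} collects the notation.

\begin{table}[htb]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
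\midrule
$x_L,\ R_L,\ \Omega_L$ & Position, attitude and body angular velocity of the load\\
$r_j$ & Attachment point of cable $j$ in the frame of the load\\
$x_{Q_j},\ R_j,\ \Omega_j$ & Position, attitude and body angular velocity of quadrotor $j$\\
$m_Q,\ J_Q$ & Mass and inertia of a quadrotor\\
$f_j>0,\ M_j\in\R^3$ & Thrust and moment of quadrotor $j$ (the inputs)\\
$l_{j,i},\ q_{j,i}\in S^2$ & Length and direction of $x_{j,i}-x_{j,i-1}$\\
$T_{j,i},\ F_{j,i}=T_{j,i}q_{j,i}$ & Tension and force of segment $i$ of cable $j$\\
\bottomrule
\end{tabular}
\caption{Notation. When $N=1$ the index $i$ is dropped.}
\label{tab}
\end{table}

Each segment obeys
\begin{equation}\label{law}
T=\sigma(l)+c\,\dot l,
\end{equation}
where $c>0$ is constant and $\sigma$ is smooth on $(0,\infty)$ with $\sigma'>0$. Different segments may have different $\sigma$ and $c$. A segment is \emph{Hookean} if $\sigma$ is affine, that is, $\sigma(l)=k(l-L)$. With $e_3$ pointing upward and $\hat ab=a\times b$, the equations of motion are
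\begin{align}
&m_L(\ddot x_L+ge_3)=\sum_jF_{j,1},\label{trans}\\
&J_L\dot\Omega_L+\Omega_L\times J_L\Omega_L=\sum_jr_j\times R_L^TF_{j,1},\qquad \dot R_L=R_L\hat\Omega_L,\label{rot}\\
&m_{j,i}(\ddot x_{j,i}+ge_3)=F_{j,i+1}-F_{j,i},\qquad 1\le i\le N-1,\label{node}\\
&m_Q(\ddot x_{Q_j}+ge_3)=f_jR_je_3-F_{j,N},\label{quad}\\
&J_Q\dot\Omega_j+\Omega_j\times J_Q\Omega_j=M_j,\qquad \dot R_j=R_j\hat\Omega_j.\label{att}
\end{align}
For a point mass we set $r_j=0$ and omit \eqref{rot}. We call this control system $\Sigma$. Its state $\mathbf x$ consists of all positions, attitudes and velocities, restricted to the open set on which every length and every tension is positive. Its input $\mathbf u=(f_j,M_j)_j$ has $4n$ components.

\begin{remark}
For $N=1$, $n=4$ and Hookean cables, $\Sigma$ is the system of \cite{GCBC} in Newton--Euler form, with the sign of $q_j$ reversed. For $N=n=1$, a point mass and a Hookean cable, it is the taut system of \cite{KWS17}.
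\end{remark}

A \emph{jet} of $\Sigma$ is a sequence $(\mathbf x,\mathbf u,\dot{\mathbf u},\ddot{\mathbf u},\dots)$. Spaces of sequences carry the product topology, and smooth functions on them depend on finitely many entries.

\begin{definition}[\cite{FLMR99}]
The system is \emph{flat at a jet} if, near that jet, there is a smooth function $z$ with $4n$ components having the following property. The map $(\mathbf x,\mathbf u,\dot{\mathbf u},\dots)\mapsto(z,\dot z,\dots)$ is a bijection from a neighborhood of the jet onto an open set, and its inverse is given by a smooth formula $(\mathbf x,\mathbf u)=\Phi(z,\dots,z^{(r)})$ and the time derivatives of this formula. The system is \emph{flat} if it is flat at every jet of an open dense set.
\end{definition}

Outputs with values in a manifold are read in charts. For the negative results we use a much weaker property, a version of the Monge parametrizations of \cite{AP}.

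\begin{definition}
A \emph{parametrization} is a smooth map $\Phi$ from an open set $U\subset\R\times(\R^s)^{r+1}$ to states and inputs, such that $t\mapsto\Phi(t,z(t),\dots,z^{(r)}(t))$ is a solution for every smooth curve $z$ for which it is defined. The integers $r$ and $s$ are arbitrary. The parametrization is \emph{full} if the set of states that it attains has nonempty interior.
\end{definition}

Flatness at a single jet gives a full parametrization. So does local linearizability by dynamic feedback \cite{CLM}, endogenous or not. Indeed, the closed loop is then diffeomorphic on an open set to a controllable linear system, whose Brunovsk\'y outputs can be taken as $z$.

\section{Reduced Model}\label{sec:red}

We call \eqref{law}--\eqref{node} the \emph{reduced model}. In it the positions $x_{Q_j}$ are subject to no equation of their own. This reduction involves no approximation, by the following standard observation \cite{MK}.

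Let $S$ be a smooth map from an open subset of $S^2$ to $SO(3)$ with $S(b)e_3=b$. Such a map exists near any point. On $S^2\setminus\{-e_3\}$ one can take the shortest rotation from $e_3$ to $b$. Define the yaw $\psi_j$ by $R_j=S(R_je_3)\exp(\psi_j\hat e_3)$, where $S$ may depend on $j$.

\begin{lemma}\label{lem:lift}
Take a solution of the reduced model for which each $u_j:=m_Q(\ddot x_{Q_j}+ge_3)+F_{j,N}$ is nonzero and has its direction in the domain of $S$. For any smooth functions $\psi_j$, it extends uniquely to a solution of $\Sigma$ with these yaws. The quantities $f_j,R_j,\Omega_j,M_j$ are smooth functions of $u_j$, $\psi_j$ and their first two derivatives.
\end{lemma}

\textit{Proof:} Equation \eqref{quad} holds exactly when $f_j=\|u_j\|$ and $R_je_3=u_j/\|u_j\|$. Together with $\psi_j$ this determines $R_j$, and \eqref{att} then determines $\Omega_j$ and $M_j$. \hfill$\square$

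It therefore suffices to find $3n$ outputs that freely parametrize the reduced model, and to append the yaws.

\section{Flat Outputs for Massless Cables}\label{sec:flat}

In this section $N=1$.

\subsection{Several quadrotors}

Equation \eqref{law} requires an integration to pass from tension to length, but none in the opposite direction. We therefore prescribe the lengths, which fixes the tensions, and steer the load with the directions of the cables.

For a rigid load, let $\mu_j=R_L^TF_j$. For distinct $i,j\in\{1,2,3\}$ put
\[
\alpha_{ij}=\mu_i\cdot(r_i-r_j),\qquad \Delta=\alpha_{12}\alpha_{23}\alpha_{31}+\alpha_{13}\alpha_{32}\alpha_{21}.
\]
Let $\mathcal K\subset\R^9$ be the open convex cone of triples $(\mu_1,\mu_2,\mu_3)$ for which all six $\alpha_{ij}$ are positive. In $\mathcal K$, each of the three cables pulls away from the other two attachment points. We then say that the cables are \emph{splayed}.

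\begin{lemma}\label{lem:G}
Let $r_1,r_2,r_3$ be non-collinear, and define $G:\R^9\to\R^9$ by
\[
G(\mu)=\Big(\sum_{i=1}^3\mu_i,\ \sum_{i=1}^3r_i\times\mu_i,\ \tfrac12\|\mu_1\|^2,\ \tfrac12\|\mu_2\|^2,\ \tfrac12\|\mu_3\|^2\Big).
\]
The derivative $G'(\mu)$ is invertible exactly when $\Delta\neq0$, and $G$ maps $\mathcal K$ diffeomorphically onto an open set. Every total force and torque is produced by some $\mu\in\mathcal K$.
\end{lemma}

\textit{Proof:} The first six components of $G$ form a linear map. A covector $(v,\omega)$ that annihilates its range satisfies $v+\omega\times r_i=0$ at three non-collinear points, so it is zero. The map is therefore onto, and its kernel has dimension three. Hence the kernel consists of the internal forces
\[
\delta\mu_i=\sum_{j\ne i}s_{ij}(r_i-r_j),\qquad s_{ij}=s_{ji}.
\]
On this kernel, in the coordinates $(s_{12},s_{23},s_{31})$, the derivative of the last three components of $G$ is
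\[
\begin{bmatrix}\alpha_{12}&0&\alpha_{13}\\ \alpha_{21}&\alpha_{23}&0\\ 0&\alpha_{32}&\alpha_{31}\end{bmatrix}.
\]
Its determinant is $\Delta$, which proves the first claim.

Since $G$ has degree two,
\[
G(\mu)-G(\tilde\mu)=G'\big(\tfrac12(\mu+\tilde\mu)\big)(\mu-\tilde\mu).
\]
The cone $\mathcal K$ is convex and $\Delta>0$ on it. So $G$ is an injective local diffeomorphism on $\mathcal K$.

Finally, consider the internal force $\nu_i=\sum_{j\ne i}(r_i-r_j)/\|r_i-r_j\|$. It has $\alpha_{ij}=\|r_i-r_j\|(1+\cos\vartheta_i)>0$, where $\vartheta_i$ is the angle of the triangle at $r_i$. Adding a large multiple of $\nu$ to any $\mu$ gives a point of $\mathcal K$ with the same total force and torque. \hfill$\square$

\begin{theorem}\label{th:team}
Let $N=1$, with any laws of the form \eqref{law}.

(a) Let the load be rigid, $n\ge3$, and $r_1,r_2,r_3$ non-collinear. Then $\Sigma$ is flat, and
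\begin{equation}\label{zteam}
z=(x_L,\ R_L,\ l_1,\dots,l_n,\ q_4,\dots,q_n,\ \psi_1,\dots,\psi_n)
\end{equation}
is a flat output at every jet with $\Delta\ne0$. Such jets include hovering equilibria at every pose of the load. One smooth formula $(\mathbf x,\mathbf u)=\Phi(z,\dots,z^{(6)})$ is valid on the whole set where $(\mu_1,\mu_2,\mu_3)\in\mathcal K$ and $R_je_3\neq-e_3$ for all $j$.

(b) Let the load be a point mass and $n\ge2$. Then $\Sigma$ is flat. For any constant $\eta\in\R^3$,
\[
z=(x_L,\ l_1,\dots,l_n,\ \eta\cdot F_1,\ q_3,\dots,q_n,\ \psi_1,\dots,\psi_n)
\]
is a flat output at every jet with $\det(q_1,q_2,\eta)\ne0$.
\end{theorem}

\textit{Proof:} (a) The output has $6+n+2(n-3)+n=4n$ components. From $z$ and $\dot z$ we obtain every tension by \eqref{law}, and also $\mu_j=T_jR_L^Tq_j$ for $j\ge4$. Equations \eqref{trans}--\eqref{rot}, together with $\|\mu_i\|=T_i$ for $i\le3$, are equivalent to
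\begin{equation}\label{Geq}
G(\mu_1,\mu_2,\mu_3)=\begin{bmatrix}
m_LR_L^T(\ddot x_L+ge_3)-\sum_{j\ge4}\mu_j\\[2pt]
J_L\dot\Omega_L+\Omega_L\times J_L\Omega_L-\sum_{j\ge4}r_j\times\mu_j\\[2pt]
\tfrac12(T_1^2,\,T_2^2,\,T_3^2)^T
\end{bmatrix}.
\end{equation}
The right-hand side is a smooth function of $(z,\dot z,\ddot z)$. Near a jet with $\Delta\ne0$, Lemma \ref{lem:G} solves \eqref{Geq} uniquely and smoothly for $\mu_1,\mu_2,\mu_3$. Then
\begin{equation}\label{recover}
q_i=R_L\mu_i/T_i\quad(i\le3),\qquad x_{Q_j}=x_L+R_Lr_j+l_jq_j\quad(j\le n).
\end{equation}
Lemma \ref{lem:lift} supplies the remaining variables, using six derivatives of $z$ in all.

Conversely, let $z(t)$ be any curve whose jet is close to the given one, and define the other variables by these formulas. Lengths and tensions are positive, and $u_j\neq0$, by continuity. The last three rows of \eqref{Geq} make $q_1,q_2,q_3$ unit vectors, so $l_j$ and $q_j$ are indeed the length and direction of cable $j$. The first six rows give \eqref{trans}--\eqref{rot}. We thus obtain a solution of $\Sigma$ with output $z(t)$, and $z$ is a flat output. The global inverse of $G|_{\mathcal K}$ gives the single formula in the statement.

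The map from states to $(\mu_1,\mu_2,\mu_3)$ is a submersion, since $q_j$ can be varied through $x_{Q_j}$ and $T_j$ through $\dot x_{Q_j}$. As $\Delta$ is a nonzero polynomial, the set $\Delta\ne0$ is open and dense.

To hover at a given pose, choose upward vertical forces $F_j$ for $j\ge4$, and balance the load with $\mu_1,\mu_2,\mu_3$. The forces must lie in the range of the springs at rest, so that $\sigma(l_j)=\|\mu_j\|$ can be solved. For the assertion about hovering equilibria we therefore need, and assume, that each $\sigma$ takes all positive values, as it does for Hookean springs with $L\geq0$. This restricts that one assertion and no other part of the theorem. Adding a large multiple of $\nu$ puts $\mu$ in $\mathcal K$ and makes every $u_j=m_Qge_3+F_j$ nonzero.

(b) Replace $G$ by
\[
(F_1,F_2)\mapsto\big(F_1+F_2,\ \tfrac12\|F_1\|^2,\ \tfrac12\|F_2\|^2,\ \eta\cdot F_1\big).
\]
Its value is again determined by $(z,\dot z,\ddot z)$. The kernel of its derivative consists of the pairs $(v,-v)$ with $v$ orthogonal to $F_1$, $F_2$ and $\eta$. This kernel is trivial when $\det(q_1,q_2,\eta)\ne0$, an open dense condition. The rest of the argument is as in (a). \hfill$\square$

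\begin{remark}
A flat system is linearized exactly by an endogenous dynamic feedback \cite{FLMR99}. Near a reference with $\Delta\neq0$, the errors in the load pose and in the cable lengths can therefore be given any stable linear dynamics of the appropriate order. No lower bound on stiffness or damping is involved.
\end{remark}

Some condition such as splaying is necessary if the position of the load is to be part of a flat output.

\begin{proposition}\label{prop:vert}
Let $N=1$ and let the cables be identical and Hookean. At a hovering equilibrium with $q_j=e_3$ for all $j$, no flat output has the altitude $e_3\cdot x_L$ as a component.
\end{proposition}

\textit{Proof:} Suppose that $z_1=e_3\cdot x_L$, and vary $z$ about its constant equilibrium value. Since $\delta q_j\perp e_3$, the vertical component of \eqref{trans} linearizes to
\[
m_L\,\delta\ddot z_1=\Big(c\frac{d}{dt}+k\Big)\sum_j\delta l_j.
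\]
Each $\delta l_j$ is obtained from $\delta z$ by a differential operator with constant coefficients. For $\delta z=(e^{-kt/c},0,\dots,0)$ it is thus a multiple of $e^{-kt/c}$. The right-hand side then vanishes and the left-hand side does not. \hfill$\square$

\subsection{A single quadrotor}

With one cable there are no internal forces. The construction now rests on a different fact: for a Hookean spring, the reduced model is linear once the direction $q(t)$ is given. Let $\lambda=k/c$ and
\[
X=\big(m_Lx_L,\ m_L\dot x_L,\ c(l-L)\big)\in\R^7.
\]
For a point mass, equations \eqref{law}--\eqref{trans} read
\begin{equation}\label{ltv}
\dot X=AX+Tb_0+w,\qquad
A=\begin{bmatrix}0&I&0\\0&0&0\\0&0&-\lambda\end{bmatrix},\quad
b_0=\begin{bmatrix}0\\q\\1\end{bmatrix},\quad
w=\begin{bmatrix}0\\-m_Lge_3\\0\end{bmatrix}.
\end{equation}
Define $b_{i+1}=Ab_i-\dot b_i$. Explicitly, $b_i=(-1)^i(-iq^{(i-1)},\,q^{(i)},\,\lambda^i)$. Set
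\[
\mathcal W=\det(b_0,\dots,b_5,b_6),\qquad \zeta=\det(b_0,\dots,b_5,X)/\mathcal W.
\]

\begin{theorem}\label{th:single}
Let $N=n=1$, let the load be a point mass, and let the cable be Hookean. For all $k,c>0$ the system $\Sigma$ is flat, and $z=(q,\zeta,\psi)$ is a flat output at every jet with $\mathcal W\ne0$. This condition holds along every steady turn
\[
q(t)=(\sin\vartheta\cos\omega t,\ \sin\vartheta\sin\omega t,\ \cos\vartheta),\qquad 0<\vartheta<\pi/2,\quad\omega\ne0.
\]
\end{theorem}

\textit{Proof:} Write $\zeta=p_0X$. The row vector $p_0$ depends only on the jet of $q$, and satisfies $p_0b_j=0$ for $j\le5$ and $p_0b_6=1$. Define $p_{i+1}=\dot p_i+p_iA$. Then
\[
\frac{d}{dt}(p_ib_j)=p_{i+1}b_j-p_ib_{j+1}.
\]
By induction on $i$, we have $p_ib_j=0$ for $i+j<6$ and $p_ib_j=1$ for $i+j=6$. The matrix $P$ with rows $p_0,\dots,p_6$ is therefore invertible.

For arbitrary curves $X(t)$ and $T(t)$, put $\zeta_i=p_iX$. Then
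\[
p_i(\dot X-AX-Tb_0-w)=\dot\zeta_i-p_{i+1}X-T\,p_ib_0-p_iw.
\]
Hence \eqref{ltv} together with $\zeta=p_0X$ is equivalent to
\begin{equation}\label{formulas}
\zeta_0=\zeta,\qquad \zeta_{i+1}=\dot\zeta_i-p_iw\ \ (0\le i\le5),\qquad X=P^{-1}(\zeta_0,\dots,\zeta_6)^T,\qquad T=\dot\zeta_6-p_7X-p_6w.
\end{equation}
These formulas express $x_L$, $l$, $T$ and $x_Q=x_L+lq$ through the jets of $q$ and $\zeta$. They also turn any nearby pair of curves $(q,\zeta)$ into a solution of the reduced model with that output. By Lemma \ref{lem:lift}, $z$ is a flat output.

Next,
\[
e^{-At}b_i=\Big(-\frac{d}{dt}\Big)^i\big(-tq,\ q,\ e^{\lambda t}\big).
\]
So $\mathcal W$ is a nonvanishing multiple of the Wronskian of the seven components of $(tq,q,e^{\lambda t})$. In a steady turn these functions form a fundamental system for the linear equation with characteristic polynomial $s^2(s^2+\omega^2)^2(s-\lambda)$. Thus $\mathcal W\ne0$ there.

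It follows that $\mathcal W$ is a nonzero analytic function on the connected manifold of $6$-jets of curves in $S^2$, so its zero set is nowhere dense. By \eqref{ltv} and Lemma \ref{lem:lift}, the vector $X$ and the jets of $q$, $T$ and $\psi$ are local coordinates on the jets of $\Sigma$. Hence $\mathcal W\ne0$ on an open dense set. \hfill$\square$

\begin{remark}
The determinant $\mathcal W$ vanishes at hover, and along motions confined to a vertical plane. We do not know whether another flat output is regular at hover, that is, whether this singularity is apparent or intrinsic in the sense of \cite{KLO}. By Proposition \ref{prop:vert}, such an output could not contain the altitude of the load.
\end{remark}

\section{Obstructions to Flatness}\label{sec:non}

\subsection{Highest derivatives in a parametrization}

Fix a parametrization. Every variable of the model becomes a smooth function of $t$ and finitely many derivatives of $z$, regarded as independent variables. Time differentiation becomes
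\[
D=\frac{\partial}{\partial t}+\sum_{a,i}z_a^{(i+1)}\frac{\partial}{\partial z_a^{(i)}}.
\]
Every finite jet is realized by a polynomial curve, so the equations of motion become identities.

Fix one component $z_a$. Write $\partial_i=\partial/\partial z_a^{(i)}$ for $i\ge0$, and $\partial_{-1}=0$. These operators commute with each other, and
\begin{equation}\label{comm}
\partial_iD=D\partial_i+\partial_{i-1}\qquad(i\ge0).
\end{equation}
For a scalar or vector function $\phi$ on an open set and an integer $\rho\ge-1$, write $\ord\phi\le\rho$ if $\partial_i\phi=0$ there for all $i>\rho$. We use two rules.

\begin{itemize}
\item[(O1)] If $\ord\phi\le\rho$, then $\ord D\phi\le\rho+1$, $\ \partial_{\rho+1}D\phi=\partial_\rho\phi$, and $\partial_{\rho+1}^2D\phi=0$.
\item[(O2)] If $D\phi$ is a smooth function of $\phi$ and of quantities of order at most $\rho+1$, then $\ord\phi\le\rho$.
\end{itemize}

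Rule (O1) follows from \eqref{comm}. For (O2), suppose that $\ord\phi\le i$ with $i>\rho$. Then $\ord D\phi\le i$, so $\partial_i\phi=\partial_{i+1}D\phi=0$. Descending induction on $i$ gives the claim.

The first lemma describes a mass pulled by a damped segment. The highest derivative of $z_a$ can move the mass only along the segment, and cannot turn the segment.

\begin{lemma}\label{lem:one}
Let $\rho\ge0$ and $m,c>0$. Suppose that, on an open set,
\[
mD^2x=Tq+H,\qquad T=\sigma(l)+cDl>0,\qquad\|q\|=1,
\]
where $\ord x\le\rho$, the vector $\partial_\rho x$ vanishes nowhere, $\ord H\le\rho+1$, and $\partial_{\rho+1}^2H=0$. Let $\Pi=I-qq^T$. Then there is a nowhere vanishing function $\tau$ with $\ord\tau\le\rho$ such that
\begin{gather}
\partial_\rho x=\tau q,\qquad\ord q\le\rho-1,\qquad\ord l\le\rho+1,\qquad c\,\partial_{\rho+1}l=m\tau,\label{top}\\
2\tau Dq+\Pi\,\partial_{\rho-1}x=\frac1m\,\Pi\,\partial_{\rho+1}H.\label{sub}
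\end{gather}
\end{lemma}

The second lemma shows that, when $H$ comes from another damped segment, equation \eqref{sub} can hold only at special states.

\begin{lemma}\label{lem:two}
Let $\rho\ge0$ and $m,c,\tilde c>0$. Suppose that, on an open set,
\[
m(D^2x+ge_3)=Tq-\big(\tilde\sigma(\|d\|)+\tilde c\,D\|d\|\big)\frac{d}{\|d\|},\qquad d=x-y\ne0,
\]
where $T=\sigma(l)+cDl>0$ and $\|q\|=1$. If $\ord x\le\rho$, $\ord y\le\rho-1$, and $\partial_\rho x$ vanishes nowhere, then $\det(d,q,Dq)=0$ identically.
\end{lemma}

Both lemmas are proved in the Appendix.

We also use the following observation. If a position vector is independent of every $z_a^{(i)}$, it is locally a function of $t$ alone. Its values then lie on countably many smooth curves, which form a null set in $\R^3$. Hence, in a full parametrization, $x_L$ depends on some $z_a^{(i)}$.

\subsection{Necessity of Hooke's law for a single quadrotor}

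\begin{theorem}\label{th:hooke}
Let $N=n=1$ and let the load be a point mass. There is no full parametrization whose states all satisfy $\sigma''(l)\ne0$. Consequently, $\Sigma$ is flat if and only if the cable is Hookean.
\end{theorem}

\textit{Proof:} Suppose that such a parametrization exists. Choose a component $z_a$ on which $x_L$ depends. Let $\rho$ be the largest index with $\partial_\rho x_L\not\equiv0$, and restrict to the open set where $\partial_\rho x_L\ne0$. Lemma \ref{lem:one} applies with $x=x_L$, $m=m_L$ and $H=-m_Lge_3$.

Consider
\[
\beta=c\,l-m_L\,q\cdot Dx_L.
\]
By \eqref{top}, $\ord\beta\le\rho+1$ and $\partial_{\rho+1}\beta=m_L\tau-m_L\tau=0$. So $\ord\beta\le\rho$. The equations of motion give
\[
D\beta=-\sigma(l)+m_Lg\,e_3\cdot q-m_L\,Dq\cdot Dx_L.
\]
Apply $\partial_{\rho+1}^2$. The left-hand side gives zero by (O1). So do the last two terms, because $q$ and $Dq$ have order at most $\rho$ and $\partial^2_{\rho+1}Dx_L=0$. Since $\partial_{\rho+1}l=m_L\tau/c$ has order at most $\rho$, what remains is
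\[
\sigma''(l)\,(m_L\tau/c)^2=0,
\]
a contradiction.

If $\sigma$ is not affine, the jets with $\sigma''(l)\ne0$ form a nonempty open set, and $\Sigma$ is flat at none of them. If $\sigma$ is affine, Theorem \ref{th:single} applies. \hfill$\square$

\subsection{Cables with mass}

For $N\ge2$, let $\mathcal N$ be the set of states at which
\[
\det(q_{j,N-1},\ q_{j,N},\ \dot q_{j,N})\ne0\qquad\text{for all }j.
\]
With $d_i=x_{j,i}-x_{j,i-1}$, this determinant is a positive multiple of $\det(d_{N-1},d_N,\dot d_N)$. The latter is a nonzero polynomial in independent state coordinates, so $\mathcal N$ is open and dense.

\begin{theorem}\label{th:heavy}
Let $N\ge2$ and $n\ge1$. Let the load be a point mass or a rigid body with arbitrary attachment points, and let the segments obey any laws of the form \eqref{law}. In every parametrization with states in $\mathcal N$, the pose of the load and the positions of all interior nodes are independent of $z$ and its derivatives.

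Consequently, $\Sigma$ has no full parametrization. It is flat at no jet, and it is linearizable by dynamic feedback on no open set.
\end{theorem}

\textit{Proof:} Let $Y$ collect $x_L$, the entries of $R_L$ if the load is rigid, and the interior nodes $x_{j,i}$, $1\le i\le N-1$. Suppose that $Y$ depends on a component $z_a$, and let $\rho\ge0$ be the largest index with $\partial_\rho Y\not\equiv0$.

The forces $F_{j,i}$ with $i\le N-1$ are smooth functions of $Y$ and $DY$, so they have order at most $\rho+1$. They are the only cable forces acting on the load and on the nodes with $i\le N-2$. By \eqref{trans}--\eqref{node}, the quantities
\[
D^2x_L,\qquad D^2R_L=R_L\big(\hat\Omega_L^2+D\hat\Omega_L\big),\qquad D^2x_{j,i}\quad(1\le i\le N-2)
\]
therefore have order at most $\rho+1$. Two applications of (O2) show that $x_L$, $R_L$ and all $x_{j,i}$ with $0\le i\le N-2$ have order at most $\rho-1$.

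By the choice of $\rho$, there must be a cable $j$ and a nonempty open set on which $\partial_\rho x_{j,N-1}$ vanishes nowhere. On that set, equation \eqref{node} for $i=N-1$ satisfies the hypotheses of Lemma \ref{lem:two}, with
\[
x=x_{j,N-1},\qquad y=x_{j,N-2},\qquad q=q_{j,N},\qquad l=l_{j,N}.
\]
The lemma gives $\det(q_{j,N-1},q_{j,N},Dq_{j,N})=0$, contrary to the definition of $\mathcal N$. This proves the first assertion.

Since $\mathcal N$ is open and dense, a full parametrization would remain full when restricted to the preimage of $\mathcal N$. In that restriction $x_L$ would be independent of $z$, which is impossible. \hfill$\square$

For longer chains, the obstruction does not depend on what is attached to the ends.

\begin{corollary}\label{cor}
Suppose that a smooth control system contains a taut cable with nodes $x_0,\dots,x_N$, $N\ge4$, whose segments obey \eqref{law} and whose interior nodes obey \eqref{node}. Suppose also that the map from states to the positions and velocities of these nodes is a submersion. Then the system has no full parametrization. In particular, such a cable held between two quadrotors is nowhere flat.
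\end{corollary}

\textit{Proof:} Restrict a full parametrization to the open dense set on which the determinant defining $\mathcal N$ is nonzero at both ends of the cable. The interior nodes depend on some $z_a$. Let $\rho$ be the largest index for which $\partial_\rho$ does not annihilate all of them. As in the proof of Theorem \ref{th:heavy}, the nodes $x_2,\dots,x_{N-2}$ have order at most $\rho-1$. After reversing the numbering if necessary, $\partial_\rho x_{N-1}\ne0$ on a nonempty open set. Since $N-2\ge2$, Lemma \ref{lem:two} applies with $x=x_{N-1}$ and $y=x_{N-2}$, and gives a contradiction. \hfill$\square$

\begin{remark}
Given the motion of the load and forces $F_{j,1}$ that produce it, one can compute each cable upward from the load. The force $F_{j,i}$ gives $q_{j,i}$ and $T_{j,i}$, the law \eqref{law} gives $l_{j,i}$ and hence $x_{j,i}$, and \eqref{node} gives $F_{j,i+1}$. For $c=0$ every step is algebraic, which is the flatness argument of \cite{GF,GTSF}. For $c>0$ the procedure still plans motions, but it integrates one scalar equation per segment. Theorem \ref{th:heavy} shows that for $N\ge2$ no change of variables removes all these integrations, however small the damping and the interior masses are.
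\end{remark}

\begin{remark}
The system $\Sigma$ is affine in its inputs. The reduced model, with the forces $F_{j,N}$ as inputs, is affine in the tensions $T_{j,N}$. Both therefore satisfy the ruled manifold criterion. That criterion corresponds only to the relation $\partial_\rho x=\tau q$ in Lemma \ref{lem:one}, whereas the contradiction comes from \eqref{sub}.
\end{remark}

\section{Example}\label{sec:ex}

The load considered in \cite{GCBC} is a box with attachment points
\[
r_1=(0.5,\,1,\,0.1),\quad r_2=(0.5,\,-1,\,0.1),\quad r_3=(-0.5,\,-1,\,0.1),\quad r_4=(-0.5,\,1,\,0.1).
\]
For $R_L=I$ and every real $s$, the forces
\[
\mu_j=\frac{m_Lg}{4}e_3+s\,(r_j-0.1\,e_3)
\]
hold it at rest. Direct substitution gives
\[
\alpha_{12}=\alpha_{21}=2s,\qquad\alpha_{23}=\alpha_{32}=0.5s,\qquad\alpha_{13}=\alpha_{31}=2.5s,\qquad\Delta=5s^3.
\]
Any outward splay $s>0$ thus places the equilibrium in $\mathcal K$. For all $k,c>0$, the sixteen variables
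\[
(x_L,\ R_L,\ l_1,\ l_2,\ l_3,\ l_4,\ q_4,\ \psi_1,\ \psi_2,\ \psi_3,\ \psi_4)
\]
are a flat output there. The paths of the quadrotors are computed from \eqref{Geq} and \eqref{recover}. After its six linear rows are eliminated, \eqref{Geq} consists of three quadratic equations in the three internal forces, with at most one solution in $\mathcal K$.

The minimum-norm force allocation used in \cite{GCBC} selects $s=0$. This is the vertical equilibrium of Proposition \ref{prop:vert}, and it is the only member of the family at which the position of the load cannot be part of a flat output. If a point mass is inserted in each cable, between two damped segments, Theorem \ref{th:heavy} applies and no flat output exists at any state.

\section{Conclusions}

We have decided flatness for taut spring-damper cables carrying a point mass, or a rigid body held at three or more non-collinear points. (i) With massless cables and several quadrotors, the system is flat for every law \eqref{law}, so a passage to the inelastic limit is not needed to obtain flatness. (ii) With one quadrotor, a point mass and a massless cable, it is flat exactly for Hookean springs. (iii) With point masses between damped segments in every cable, it is nowhere flat.

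Two questions are not settled here. The first is whether some flat output is regular at hover with vertical massless cables, in particular for a single quadrotor. The second concerns rigid loads on massless cables with collinear attachment points, and the rod of \cite{GC}.

\appendices
\section{Proof of Lemma \ref{lem:one}}

\textit{Proof:} Let $\xi=\partial_\rho x$ and $F=Tq=mD^2x-H$. By (O1),
\[
\ord F\le\rho+2,\qquad\partial_{\rho+2}F=m\xi,\qquad\partial_{\rho+2}^2F=0.
\]
Thus $T=\|F\|$ has order at most $\rho+2$. Since $cDl=T-\sigma(l)$, rule (O2) gives $\ord l\le\rho+1$. Applying (O1) to $T=\sigma(l)+cDl$, we find
\[
\partial_{\rho+2}T=c\,\partial_{\rho+1}l,\qquad\partial_{\rho+2}^2T=0.
\]
Differentiating $T=\|F\|$ instead gives
\[
\partial_{\rho+2}T=m\,q\cdot\xi,\qquad\partial_{\rho+2}^2T=m^2\|\Pi\xi\|^2/T.
\]
Hence $\Pi\xi=0$. So $\xi=\tau q$ with $\tau=q\cdot\xi$ nowhere zero, and $c\,\partial_{\rho+1}l=m\tau$.

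For $i>\rho$ we have $0=\partial_i\xi=(\partial_i\tau)q+\tau\,\partial_iq$, and the two terms are orthogonal. Therefore $\tau$, $q$ and $\Pi$ have order at most $\rho$.

Now apply $\partial_{\rho+1}$ to the identity $\Pi F=0$. This gives $\Pi\,\partial_{\rho+1}F=0$. By \eqref{comm},
\[
\partial_{\rho+1}D^2x=D\partial_{\rho+1}Dx+\partial_\rho Dx=2D\xi+\partial_{\rho-1}x.
\]
Since $\Pi D\xi=\tau Dq$, we obtain \eqref{sub}.

Finally, apply $\partial_{\rho+1}$ to \eqref{sub}. The quantities $\tau$, $\Pi$ and $\partial_{\rho-1}x$ have order at most $\rho$, and $\partial_{\rho+1}^2H=0$. What remains is $2\tau\,\partial_\rho q=0$. Thus $\ord q\le\rho-1$. \hfill$\square$

\section{Proof of Lemma \ref{lem:two}}

\textit{Proof:} Put
\[
H=-mge_3-\tilde\sigma(\|d\|)\frac{d}{\|d\|}-\tilde c\,\frac{(d\cdot Dd)\,d}{\|d\|^2}.
\]
We have $\ord d\le\rho$ and $\partial_\rho d=\partial_\rho x$. Hence $\ord H\le\rho+1$, and
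\[
\partial_{\rho+1}H=-\tilde c\,\frac{(d\cdot\partial_\rho x)\,d}{\|d\|^2}
\]
has order at most $\rho$. Lemma \ref{lem:one} therefore applies. In particular, $\partial_\rho d=\tau q$ and $\ord q\le\rho-1$.

Decompose $d=hq+p$, with $h=q\cdot d$ and $p=\Pi d$. Then $\partial_\rho h=\tau$ and $\partial_\rho p=0$, so $\ord p\le\rho-1$. Define
\[
v=Dq,\qquad\kappa=\partial_{\rho-1}q,\qquad E=\Pi\,\partial_{\rho-1}(y+p),\qquad\gamma=\tilde c/m.
\]
The vectors $p,v,\kappa,E$ are orthogonal to $q$. Both $\kappa$ and $E$ have order at most $\rho-1$, and $\partial_\rho v=\kappa$ by (O1). Since $x=y+p+hq$, we have $\Pi\,\partial_{\rho-1}x=E+h\kappa$. Equation \eqref{sub} becomes
\begin{equation}\label{key0}
2\tau v+h\kappa+E+\gamma\tau\,\frac{h}{h^2+\|p\|^2}\,p=0.
\end{equation}

For vectors $a,b$ orthogonal to $q$, write $[a,b]=\det(q,a,b)$. Suppose that $\det(d,q,Dq)\ne0$ at some point. Then $[p,v]\ne0$ near that point, and in particular $p\ne0$. Let $z_a^{(\rho)}$ vary over a small interval through the point, with all other variables fixed. Along this interval $q$, $p$, $\kappa$ and $E$ are constant. Since $\partial_\rho h=\tau\ne0$, we may use $h$ as the parameter. Put
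\[
\theta(h)=1/\tau,\qquad\varphi(h)=\frac{h}{h^2+\|p\|^2},
\]
and denote $d/dh$ by a prime. Equation \eqref{key0} and the relation $\partial_\rho v=\kappa$ give
\begin{equation}\label{key}
2v+\theta\,(h\kappa+E)+\gamma\varphi\,p=0,\qquad v'=\theta\kappa.
\end{equation}
The function $\varphi$ is not constant on any interval. The second equation shows that $[\kappa,v]$ is constant, and the first gives
\begin{equation}\label{bracket}
2[\kappa,v]+\theta\,[\kappa,E]+\gamma\varphi\,[\kappa,p]=0.
\end{equation}
There are three cases.

\emph{Case 1: $\kappa=0$.} Then $v$ is constant, and \eqref{key} gives $2[p,v]+\theta[p,E]=0$. As $[p,v]\ne0$, the function $\theta$ is constant. By \eqref{key}, $\varphi p$ is then constant, a contradiction.

\emph{Case 2: $\kappa\ne0$ and $[\kappa,E]=0$.} Since $\varphi$ is not constant, \eqref{bracket} forces $[\kappa,p]=[\kappa,v]=0$. Both $p$ and $v$ are then parallel to $\kappa$, which contradicts $[p,v]\ne0$.

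\emph{Case 3: $[\kappa,E]\ne0$.} By \eqref{bracket}, $\theta=\theta_0+\theta_1\varphi$ with constants $\theta_0,\theta_1$. Differentiating the first equation of \eqref{key} and using the second, we obtain
\[
3(\theta_0+\theta_1\varphi)\,\kappa+\varphi'\,\big(\theta_1(h\kappa+E)+\gamma p\big)=0.
\]
This is an identity between rational functions of $h$ on an interval, so it holds for all real $h$. As $h\to\infty$, we have $h\varphi\to1$ and $h^2\varphi'\to-1$. Passing to the limit gives $3\theta_0\kappa=0$, so $\theta_0=0$. Multiplying the identity by $h$ and passing to the limit again gives $3\theta_1\kappa-\theta_1\kappa=0$, so $\theta_1=0$. Thus $\theta=0$, which contradicts $\theta=1/\tau$.

All three cases are impossible. Hence $\det(d,q,Dq)=0$ everywhere. \hfill$\square$

\end{document}
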